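# Levitin–Polyak Well-Posedness at Every Parameter for Perturbed Nonconvex Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of nonconvex scalar problems may retain an ill-posed member under every small perturbation. We show that this obstruction disappears in set and vector optimization when the image space $Y$ has dimension at least two. Let the parameter range over a compact subset of $\mathbb R^k$. Let the feasible sets be closed, free of isolated points and Hausdorff continuous in the parameter, and let the objective be compact-valued and uniformly continuous with relatively compact range. After a generic single-valued perturbation depending on the decision and the parameter, *every* problem of the family is globally Levitin–Polyak (LP) well-posed and pointwise LP well-posed at *each* minimal solution. Moreover, the minimal solution map is lower semicontinuous everywhere.

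On a fixed compact feasible set without isolated points, one parameter-free perturbation gives lower semicontinuity for all objectives with a prescribed Lipschitz constant. For a family that is Lipschitz in the parameter, a generic parameter-free perturbation does so if $k\le\dim Y<\infty$, and this bound is sharp. For Lipschitz data with compact feasible sets in a Euclidean space, almost every member of an explicit family of affine set-valued perturbations gives the full conclusion.

*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C29, 90C31.

*Key words and phrases.* Parametric set optimization, Levitin–Polyak well-posedness, parametric variational principle, lower semicontinuity, Baire category.

## 1. Introduction

In set optimization the values of a set-valued objective are compared by an order relation between sets. Vector optimization is the single-valued case; see [10]. When the data depend on a parameter, one wants to know whether approximate solutions of nearby problems approach exact solutions, and whether each exact solution survives a small change of the parameter.

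Xu and Li [20], Han and Huang [7] and Khoshkhabar-amiranloo [11] studied semicontinuity of the solution maps. Upper semicontinuity of the weak minimal solution map follows from compactness and continuity. Lower semicontinuity has been obtained under further hypotheses, such as strict cone-quasiconvexity or a converse property. Recently, Peng et al. [13] gave sufficient conditions for stability and well-posedness with respect to improvement sets, and Han [6] proved an asymptotic error bound for approximate weak solutions.

Tahu, Dhingra, Kumar and Garg [17] defined pointwise and global LP well-posedness for parametric set optimization. They characterized both notions through approximate solution sets, and obtained the lower part of Painlevé–Kuratowski convergence when the limit set is a singleton. Their notions are attached to one value of the parameter. This raises the question whether a nonconvex family can be made to have them at all values simultaneously.

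The known generic results do not answer this question. Čoban, Kenderov and Revalski [2] studied generic well-posedness of scalar problems, Rocca [14] that of convex vector problems, and Gaumont, Kamburova and Revalski [4] that of supinf problems. Yu [21] and Xiang and Zhou [19] studied generic stability of efficient solutions. These results concern one problem at a time, and a family may be forced to cross the exceptional set. The parametric variational principles of Georgiev [5], Veselý [18] and Deville and Procházka [3] treat all parameters at once, but assume convexity. Without convexity a scalar minimizer may have to jump from one well to another, and the problem is ill-posed at the jump.

Equality of two values in $\mathbb R^m$ imposes $m$ equations, so one might expect the same obstruction for $m$ criteria as soon as there are $m$ parameters. Our main result, Theorem 3.1, shows that it does not occur for $m\ge2$ when the feasible sets have no isolated points. It is a parametric variational principle with any finite number of parameters and no convexity assumption. To our knowledge it is new even for two criteria on a compact interval.

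Section 2 contains the definitions and two lemmas. In Section 3 we prove the principle and give examples that mark its limits. In Section 4 the perturbation may not depend on the parameter. We construct a single perturbation that serves a whole Lipschitz class of objectives, find the number of parameters up to which a generic perturbation suffices, and obtain Hölder estimates from affine set-valued perturbations. Section 5 concludes the paper.

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real Banach spaces, let $K\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. We write $\mathcal B_X[r]$ for the closed ball of radius $r$ about the origin. After rescaling the norm of $Y$, we assume $e+\mathcal B_Y[1]\subseteq K$. Products carry the maximum metric, and $H$ denotes the Hausdorff distance.

Let $\mathcal K(Y)$ be the space of nonempty compact subsets of $Y$ with the metric $H$. For $A,B\in\mathcal K(Y)$, put
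$$A\le^l_K B\iff B\subseteq A+K,\qquad A<^l_K B\iff B\subseteq A+\operatorname{int}K.$$
We use the standard scalarizing function (see [6, 8])
$$D(A,B):=\inf\{r\in\mathbb R: B\le_K^l A+re\}.$$
Let $\Xi$ be the set of $\xi\in Y^*$ that are nonnegative on $K$ and satisfy $\xi(e)=1$. Its elements have norm at most one. They separate the points of $Y$, because $K$ is closed and pointed. Put $\underline\xi(A):=\min_{a\in A}\xi(a)$.

**Lemma 2.1.** *Let $A,B,C\in\mathcal K(Y)$, $\xi\in\Xi$ and $a,b\in\mathbb R$. Then*

(i) $\underline\xi(B)-\underline\xi(A)\le D(A,B)\le H(A,B)$, *and in particular* $D(A,A)=0$;

(ii) $D(A,C)\le D(A,B)+D(B,C)$ *and* $D(A+ae,B+be)=D(A,B)+b-a$;

(iii) $B\le^l_K A+ae\iff D(A,B)\le a$, *and* $B<^l_KA\iff D(A,B)<0$.

*Proof.* For (i), apply $\xi$ to the inclusion $A+re\subseteq B+K$, and use $re+\mathcal B_Y[r]\subseteq K$ for $r\ge0$. Part (ii) follows from $K+K=K$. Part (iii) holds because $B+K$ is closed, $B+\operatorname{int}K$ is open and $A$ is compact. □

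If $\dim Y\ge2$, then $\Xi$ contains two linearly independent functionals $\xi_+$ and $\xi_-$. We fix them, together with $u\in Y$ such that $\xi_\pm(u)=\pm1$, and define
$$s(A):=\tfrac12\big(\underline\xi_+(A)-\underline\xi_-(A)\big).$$
Then
$$s(A+au+be)=s(A)+a,\qquad |s(A)-s(B)|\le H(A,B).\tag{2.1}$$

Let $T$ be a compact metric space, $M:T\rightrightarrows X$ and $F:X\times T\to\mathcal K(Y)$. We consider the problems
$$(\mathrm P(t))\qquad \operatorname{Min}\ F(x,t)\quad\text{subject to}\quad x\in M(t).$$
Put $\Gamma:=\{(x,t):x\in M(t)\}$. The following assumptions are in force throughout.

**(A1)** $M$ has nonempty closed values and is continuous with respect to $H$.

**(A2)** The set $\bigcup_{p\in\Gamma}F(p)$ is relatively compact. For every $\delta>0$ there is $\eta>0$ such that $H(F(p),F(p'))\le\delta$ whenever $p\in\Gamma$ and $p'\in X\times T$ are at distance at most $\eta$.

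If $M$ has compact values, (A2) holds for every continuous $F$. If $\dim Y<\infty$, it holds for every uniformly continuous $F$ that is bounded on $\Gamma$.

Write $D_t(x,y):=D(F(x,t),F(y,t))$. Two points are *tied* if each of their values is $\le^l_K$ the other. By Lemma 2.1, the functions $\underline\xi$ and $s$ agree on the values of tied points. Put
$$L_t(x):=\{y\in M(t):D_t(x,y)\le0\},$$
$$W(t,\varepsilon):=\{x\in M(t):D_t(x,y)\ge-\varepsilon\ \text{ for all }y\in M(t)\}.$$
A point $x\in M(t)$ is

- *weak minimal* if $x\in W(t,0)$;
- *minimal* if it is tied with every point of $L_t(x)$;
- *strict minimal*, or simply *strict*, if $L_t(x)=\{x\}$.

By Lemma 2.1, the first two are the usual $l$-weak minimal and $l$-minimal solutions. We denote their sets by $\operatorname{WMin}(t)$ and $\operatorname{Min}(t)$. Strict solutions are minimal, and minimal solutions are weak minimal. We shall often use the triangle inequality in the form
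$$D_t(x,y)\ge D_t(z,y)-D_t(z,x).\tag{2.2}$$
It shows, for instance, that $L_t(z)\subseteq\operatorname{WMin}(t)$ whenever $z\in\operatorname{WMin}(t)$.

The approximate solution sets of [17] are
$$S^e(\bar x,t,\varepsilon):=\{x\in M(t)+\mathcal B_X[\varepsilon]:D_t(\bar x,x)\le\varepsilon\},\qquad S^e(t,\varepsilon):=\bigcup_{\bar x\in\operatorname{WMin}(t)}S^e(\bar x,t,\varepsilon).$$

**Definition 2.1** ([17]). Let $\bar t\in T$. In the following, $t_n\to\bar t$ and $\varepsilon_n\downarrow0$ are arbitrary.

(i) $(\mathrm P(\bar t))$ is *pointwise LP well-posed* at $\bar x\in\operatorname{WMin}(\bar t)$ if every sequence $x_n\in S^e(\bar x,t_n,\varepsilon_n)$ converges to $\bar x$.

(ii) $(\mathrm P(\bar t))$ is *globally LP well-posed* if every sequence $x_n\in S^e(t_n,\varepsilon_n)$ has a subsequence converging to a point of $\operatorname{WMin}(\bar t)$.

Constant sequences show that (i) forces $\bar x$ to be strict, and hence minimal. So the next definition asks for pointwise well-posedness on the largest possible set.

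**Definition 2.2.** The family $(\mathrm P(t))_{t\in T}$ is *LP well-posed everywhere* if $\operatorname{Min}(\cdot)$ is nonempty-valued and lower semicontinuous on $T$, and every $(\mathrm P(t))$ is globally LP well-posed and pointwise LP well-posed at each point of $\operatorname{Min}(t)$.

The next lemma reduces this property to compactness and strictness. For compact feasible sets, its first assertion corresponds to [17, Theorem 4.12]. The use of strict solutions to obtain lower semicontinuity is familiar from Bednarczuk [1].

**Lemma 2.2.** *Suppose that*

**(A3)** *for every $r>0$ there are $\varepsilon>0$ and a finite set $E\subseteq X$ such that $W(t,\varepsilon)\subseteq E+\mathcal B_X[r]$ for all $t\in T$.*

*Then the following hold for every $\bar t\in T$.*

(i) *$(\mathrm P(\bar t))$ is globally LP well-posed, and $L_{\bar t}(x)$ meets $\operatorname{Min}(\bar t)$ for every $x\in M(\bar t)$.*

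(ii) *If $\bar x$ is a strict solution of $(\mathrm P(\bar t))$, then $(\mathrm P(\bar t))$ is pointwise LP well-posed at $\bar x$, and $\operatorname{dist}(\bar x,\operatorname{Min}(t))\to0$ as $t\to\bar t$.*

*Consequently, $\operatorname{Min}(\cdot)$ is lower semicontinuous if the strict solutions are dense in every $\operatorname{Min}(t)$. The family is LP well-posed everywhere if all minimal solutions are strict.*

*Proof.* We claim that if
$$t_n\to\bar t,\qquad\operatorname{dist}(x_n,M(t_n))\to0,\qquad\liminf_n\inf_{y\in M(t_n)}D_{t_n}(x_n,y)\ge0,\tag{2.3}$$
then $\{x_n\}$ has a subsequence converging to a point of $\operatorname{WMin}(\bar t)$.

Choose $x_n'\in M(t_n)$ with $\|x_n-x_n'\|\to0$. By (A2), $x_n'\in W(t_n,\varepsilon'_n)$ for some $\varepsilon'_n\to0$. By (A3) the sequence is totally bounded, so a subsequence converges to some $x\in M(\bar t)$. Every $y\in M(\bar t)$ is a limit of points $y_n\in M(t_n)$, whence $D_{\bar t}(x,y)\ge0$. This proves the claim. In particular, $\operatorname{WMin}(\bar t)$ is compact.

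(i) By (2.2), the sequences in Definition 2.1(ii) satisfy (2.3). This gives global LP well-posedness.

The function $D_{\bar t}(x,\cdot)$ is bounded on $M(\bar t)$, and a minimizing sequence for it satisfies (2.3) with $t_n=\bar t$. Hence $L_{\bar t}(x)$ contains a weak minimal solution $x'$. The sets $L_{\bar t}(z)$, $z\in L_{\bar t}(x')$, are nonempty and compact. Thus every chain in $L_{\bar t}(x')$ has a lower bound, and Zorn's lemma gives a minimal solution in this set.

(ii) By (A1) and (A2), the constant sequence $\bar x$ satisfies (2.3). By (2.2), so does every subsequence of a sequence $\{x_n\}$ as in Definition 2.1(i). All its cluster points lie in $L_{\bar t}(\bar x)=\{\bar x\}$, so $x_n\to\bar x$.

Finally, let $t_n\to\bar t$. Take $y_n\in M(t_n)$ with $y_n\to\bar x$, and $x_n\in L_{t_n}(y_n)\cap\operatorname{Min}(t_n)$. Then $D_{t_n}(\bar x,x_n)\le D_{t_n}(\bar x,y_n)\to0$, and therefore $x_n\to\bar x$. □

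Condition (A3) is automatic when $M$ has compact values.

## 3. Generic LP well-posedness at every parameter

Let $\mathcal U$ be the Banach space of uniformly continuous maps $g:X\times T\to Y$ with relatively compact range, under the supremum norm. The objective $F+g$ again satisfies (A2). A superscript $g$ indicates that an object refers to $F+g$.

**Theorem 3.1.** *Let $\dim Y\ge2$, let $T$ be a compact subset of $\mathbb R^k$, and assume* (A1) *and* (A2). *Suppose that no set $M(t)$ has an isolated point. Then, for all $g$ in a dense $G_\delta$ subset of $\mathcal U$, the family with objective $F+g$ is LP well-posed everywhere.*

The proof confines all approximate solutions to finitely many small disjoint patches of $X\times T$, using the direction $e$. It uses the direction $u$ to give $s$ a different constant value on each patch. As the parameter moves, solutions pass from patch to patch without ever being tied.

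*Proof.* For $r>0$, let $\mathcal G_r$ consist of those $g\in\mathcal U$ for which there are $\varepsilon>0$ and a finite set $E\subseteq X$ such that, for all $t\in T$,

(a) $W^g(t,\varepsilon)\subseteq E+\mathcal B_X[r]$;

(b) if $x,y\in W^g(t,\varepsilon)$ and $|s((F+g)(x,t))-s((F+g)(y,t))|\le\varepsilon$, then $\|x-y\|\le r$.

If $\|g'-g\|\le\varepsilon/4$, then $W^{g'}(t,\varepsilon/2)\subseteq W^g(t,\varepsilon)$, and the difference in (b) changes by at most $\varepsilon/2$. Hence $\mathcal G_r$ is open.

Let $g\in\bigcap_n\mathcal G_{1/n}$. By (a), $F+g$ satisfies (A3). By (b), no two distinct weak minimal solutions are tied, so every minimal solution is strict. Lemma 2.2 then gives the conclusion for $g$.

By Baire's theorem, it remains to show that $\mathcal G_r$ is dense. Since $F$ may be replaced by $F+g_0$ for any $g_0\in\mathcal U$, it suffices to find elements of $\mathcal G_r$ of arbitrarily small norm. Fix $\delta>0$.

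*Step 1. A finite set of representative values.* Choose $\eta\in(0,r/2)$ such that the estimate in (A2) holds for distances up to $2\eta$. Cover $T$ by finitely many nonempty compact sets of diameter at most $\eta$, on each of which $H(M(t),M(t'))<\eta$. Pick a point $t'$ in each of them. The sets $F(x,t')$, $x\in M(t')$, lie in one compact subset of $Y$, so they have a finite $\delta$-net with respect to $H$.

Listing these nets, we obtain compact sets $T_i\subseteq T$ and points $t_i\in T_i$, $x_i\in M(t_i)$, for $i=1,\dots,N$, with two properties. First, the open ball $U_i$ of radius $\eta$ about $x_i$ meets $M(t)$ for every $t\in T_i$. Second,
$$\text{for each }(x,t)\in\Gamma\text{ there is }i\text{ with }t\in T_i\text{ and }H(F(x,t),F(x_i,t_i))\le2\delta.\tag{3.1}$$

*Step 2. Disjoint patches.* Put $Q:=3^kN$. For $t\in T_i$, the set $M(t)\cap U_i$ is infinite, since $M(t)$ has no isolated point. By continuity of $M$ and compactness of $T_i$, there is $\rho\in(0,\eta/2)$ such that, for all $i$ and all $t\in T_i$, this set contains $Q$ points at mutual distances greater than $6\rho$.

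Take a grid of closed cubes in $\mathbb R^k$ so fine that $H(M(t),M(t'))<\rho$ whenever $t,t'\in T$ lie in the same cube. Consider the finitely many pairs $j=(i,C)$ in which $C$ is a cube meeting $T_i$, and pick $\tau_j\in C\cap T_i$. Call two distinct pairs neighbours if their cubes meet. Each pair has fewer than $Q$ neighbours, however fine the grid is.

Choose successively $z_j\in M(\tau_j)\cap U_i$ at distance greater than $3\rho$ from the points already chosen for the neighbours of $j$. This is possible because each such point excludes at most one of the $Q$ candidates. The sets
$$Z_j:=(z_j+\mathcal B_X[\rho])\times(C\cap T_i)$$
are at positive distance from one another, and
$$M(t)\cap(z_j+\mathcal B_X[\rho])\ne\emptyset\qquad\text{for all }t\in C\cap T_i.\tag{3.2}$$
Choose $\kappa\in(0,\rho)$ so that the $\kappa$-neighbourhoods $V_j$ of the sets $Z_j$ in $X\times T$ are still at positive distance from one another. Every point of $V_j$ is within $2\eta$ of $(x_i,t_i)$. Therefore
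$$H(F(p),F(x_i,t_i))\le\delta\qquad\text{for all }p\in V_j.\tag{3.3}$$

*Step 3. The perturbation.* Choose pairwise distinct numbers $s_j$ with $|s_j-s(F(x_i,t_i))|\le\delta$. Define
$$\sigma(p):=s_j-s(F(p))\qquad(p\in\Gamma\cap V_j).$$
This function is uniformly continuous on $\Gamma\cap\bigcup_jV_j$, and $|\sigma|\le2\delta$. A bounded uniformly continuous real function on a subset of a metric space has a uniformly continuous extension with the same bound. Extend $\sigma$ in this way to $X\times T$, and put
$$\beta(p):=\min\Big\{1,\ \kappa^{-1}\operatorname{dist}\Big(p,\bigcup_jZ_j\Big)\Big\},\qquad\lambda:=4\delta(1+\|u\|),\qquad g:=\sigma u+\lambda\beta e.$$
Then $g\in\mathcal U$ and $\|g\|\le2\delta\|u\|+\lambda\|e\|$, which tends to zero with $\delta$.

Let $(x,t)\in\Gamma$ lie outside all the sets $V_j$. Take $i$ as in (3.1) and a cube $C$ containing $t$, and put $j=(i,C)$. By (3.2), there is $y\in M(t)$ with $(y,t)\in Z_j$. We have $\beta(x,t)=1$ and $\beta(y,t)=0$, so (3.1) and (3.3) give
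$$D^g_t(x,y)\le3\delta+4\delta\|u\|-\lambda=-\delta.$$

Now choose $\varepsilon\in(0,\delta)$ smaller than all $|s_j-s_{j'}|$ with $j\ne j'$. If $x\in W^g(t,\varepsilon)$, then $(x,t)\in V_j$ for some $j$. Hence $\|x-z_j\|\le2\rho$ and, by (2.1), $s((F+g)(x,t))=s_j$. Since $4\rho<r$, conditions (a) and (b) hold with $E$ the set of all $z_j$. Thus $g\in\mathcal G_r$. □

We obtain Painlevé–Kuratowski inclusions at all parameters, with no singleton assumption. Here Li and Ls denote the lower and upper limits of sets.

**Corollary 3.1.** *For $F+g$ as in Theorem 3.1, every $\bar t\in T$, and all sequences $t_n\to\bar t$ and $\varepsilon_n\downarrow0$,*
$$\emptyset\ne\operatorname{Min}(\bar t)\subseteq\operatorname{Li}\operatorname{Min}(t_n)\subseteq\operatorname{Li}S^e(t_n,\varepsilon_n)\subseteq\operatorname{Ls}S^e(t_n,\varepsilon_n)\subseteq\operatorname{WMin}(\bar t).$$

*Proof.* The first inclusion is lower semicontinuity, and the last follows from global LP well-posedness. The other two follow from the definitions. □

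**Remark 3.1.** (i) Step 2 is an elementary relative of results on small sets meeting every fibre of an open map; see Levin and Rogers [12].

(ii) If $M$ is constant, $T$ may be any compact metric space. In Step 2 one simply chooses distinct points $z_i\in M\cap U_i$ and puts $Z_i=\{z_i\}\times T_i$.

We now show that the two structural hypotheses of Theorem 3.1 are needed. In the examples, $Y=\mathbb R^m$ has the maximum norm, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$.

**Example 3.1.** ($\dim Y\ge2$ cannot be dropped.) Let $m=1$, $M(t)=T=[-1,1]$ and $F(x,t)=\{1-x^2+tx\}$. Let $\|g\|<1/4$. Then $0$ is never a solution for $F+g$. All solutions are positive for $t=-1$ and negative for $t=1$.

Let $T_+$ and $T_-$ be the sets of parameters with a positive and a negative solution, respectively. They are closed, nonempty and proper, and they cover $T$. Hence they meet, and at a common parameter no solution is strict. Also $T_+$ is not open in $T$, so $\operatorname{Min}(\cdot)$ is not lower semicontinuous.

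**Example 3.2.** (Isolated points cannot be allowed.) Let $M(t)=\{0,1\}$, $T=[-1,1]^m$ and $F(x,t)=\{xt\}$. If $\|g\|\le1/2$, Brouwer's theorem gives $t=g(0,t)-g(1,t)$ for some $t\in T$. The two feasible points are then tied, so neither is strict.

The next example limits both the conclusion and the class of perturbations.

**Example 3.3.** Let $m=2$, $T=[-1,1]$ and $M(t)=[0,1]\cup[3,7]$. Let $F$ be continuous, with
$$F(x,t)=\{(x+t,x+t)\}\ \text{ on }[0,1],\qquad F(x,t)=\{(x-5,5-x)\}\ \text{ on }[3,7].$$
Let $\|g\|\le1/10$. The set $T_0$ of parameters for which $\operatorname{WMin}^g(t)$ meets $[0,1]$ is closed, contains $-1$ and omits $1$. So it is not open in $T$. Thus *no small perturbation makes the weak minimal solution map lower semicontinuous.*

Suppose in addition that each $g(\cdot,t)$ has Lipschitz constant less than one. Then $0$ is the only possible weak minimal solution in $[0,1]$. The image of $[3,7]$ is the graph of a continuous strictly decreasing function on an interval containing $[-1.9,1.9]$. The value at $0$ has first coordinate in $[-1.1,1.1]$. Hence $0$ is minimal if its value lies on or below the graph, and is not weak minimal otherwise. So $\operatorname{Min}^g(t)$ meets $[0,1]$ exactly for $t\in T_0$, and $\operatorname{Min}^g(\cdot)$ is not lower semicontinuous. Thus *single-valued perturbations of small Lipschitz norm do not suffice.*

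## 4. LP well-posedness under parameter-free perturbations

In this section $\dim Y\ge2$ and the perturbation depends on $x$ only. In Theorems 4.1–4.3, the feasible set is a fixed nonempty compact set $M$ without isolated points. The perturbations there have finite-dimensional range and are extended continuously from $M$ to $X$. By Lemma 2.2, the choice of extension does not matter.

For a metric $d$ inducing the topology of $M$, let $\mathcal L_d$ be the class of maps $\Phi:M\to\mathcal K(Y)$ such that $H(\Phi(x),\Phi(y))\le d(x,y)$ for all $x,y$. If $F$ is continuous, all the maps $F(\cdot,t)$ belong to this class for the metric
$$d_F(x,y):=\|x-y\|+\max_{t\in T}H(F(x,t),F(y,t)).$$
We first show that one perturbation serves the whole class.

**Theorem 4.1.** *There is a constant $c_0$, depending only on $\|e\|$ and $\|u\|$, with the following property. For every such metric $d$ and every $\delta>0$, there are an integer $N$ and a map $g:M\to Y$, which is $c_0$-Lipschitz for $d$ and satisfies $\|g\|\le c_0\delta$, such that for every $\Phi\in\mathcal L_d$:*

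(i) *all but at most $N(N-1)$ minimal solutions for $\Phi+g$ are strict, and the strict solutions are dense in the set of minimal solutions;*

(ii) *each strict solution $\bar x$ satisfies*
$$D\big((\Phi+g)(\bar x),(\Phi+g)(y)\big)\ge c\,d(\bar x,y)\qquad(y\in M)$$
*for some $c>0$, and remains strict for $\Phi'+g$ whenever $\Phi'\in\mathcal L_d$ is uniformly close enough to $\Phi$.*

*In particular, for every continuous $F$ with $F(\cdot,t)\in\mathcal L_d$ for all $t$, the minimal solution map of $F+g$ is lower semicontinuous on $T$. Each perturbed problem is pointwise LP well-posed at all but at most $N(N-1)$ of its minimal solutions.*

*Proof. Step 1. Perfect sets with separated scales.* Let $z_1,\dots,z_N$ be distinct points forming a $\delta$-net of $(M,d)$. Let $r_N\in(0,\delta]$ be a lower bound for their mutual distances. For each $n>N$ choose a parent $p(n)<n$, in such a way that every positive integer is a parent infinitely often. Since $M$ has no isolated point, we can choose recursively $z_n\in M$ with
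$$0<r_n:=d(z_n,z_{p(n)})\le r_{n-1}/100.$$
Put $\sigma_n:=0$ for $n\le N$, and $\sigma_n:=\sigma_{p(n)}+4r_n$ for $n>N$. The edges $\{n,p(n)\}$, labelled by $n$, form $N$ trees with roots $1,\dots,N$. Note that $\sum_{l>n}r_l\le r_n/99$ for $n\ge N$.

Let $a\ne b$ lie in the same tree, and let $n$ be the smallest label on the path joining them. Then
$$d(z_a,z_b)\ \text{ and }\ \tfrac14|\sigma_a-\sigma_b|\ \text{ both lie in }\ \big[\tfrac{98}{99}r_n,\tfrac{100}{99}r_n\big].\tag{4.1}$$
If $a$ and $b$ lie in different trees, then $d(z_a,z_b)\ge98r_N/99$ and $|\sigma_a-\sigma_b|\le4r_N/99$. Hence $z_n\mapsto\sigma_n$ is well defined and extends to a $5$-Lipschitz function $\sigma:M\to[0,\delta]$.

Let $Z_i$ be the closure of the set of points of the $i$th tree, and put $Z:=\bigcup_iZ_i$. The sets $Z_i$ are compact and pairwise disjoint. They have no isolated points, since each $z_n$ is the limit of its children. By (4.1),
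$$|\sigma(x)-\sigma(x')|\ge3d(x,x')\qquad(x,x'\in Z_i).\tag{4.2}$$

Let $x,x'\in Z_i$ and $y,y'\in Z_j$, where $i\ne j$. Let $a$ be the larger and $b$ the smaller of $d(x,x')$ and $d(y,y')$. Different trees have different labels, so (4.1) and a passage to the limit give $b\le a/98$. Therefore
$$\big|(\sigma(y')-\sigma(y))-(\sigma(x')-\sigma(x))\big|\ge3a-5b\ge2\big(d(x,x')+d(y,y')\big).\tag{4.3}$$

Define
$$g(x):=\sigma(x)u+\lambda\,d(x,Z)\,e,\qquad\lambda:=2+5\|u\|.$$
The stated bounds hold with $c_0:=5\|u\|+\lambda\|e\|$.

*Step 2. Comparison of values.* Let $\Phi\in\mathcal L_d$. Put $\Psi:=\Phi+g$ and write $D(x,y):=D(\Psi(x),\Psi(y))$. If $z$ is a point of $Z$ nearest to $y\in M$, then
$$D(y,z)\le(1+5\|u\|-\lambda)\,d(y,z)=-d(y,z).\tag{4.4}$$
So all weak minimal solutions lie in $Z$. For $x,x'\in Z$, we have
$$\big|\underline\xi_\pm(\Psi(x'))-\underline\xi_\pm(\Psi(x))\mp(\sigma(x')-\sigma(x))\big|\le d(x,x').\tag{4.5}$$
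Lemma 2.1(i), applied to both $\xi_+$ and $\xi_-$, and (4.2) now give
$$D(x,x')\ge2d(x,x')\qquad(x,x'\in Z_i).\tag{4.6}$$

Suppose that $x\in Z_i$ and $y\in Z_j$ are tied, where $i\ne j$. Then $\underline\xi_\pm(\Psi(x))=\underline\xi_\pm(\Psi(y))$. From (4.3) and (4.5) we obtain
$$D(x',y')\ge d(x,x')+d(y,y')\qquad(x'\in Z_i,\ y'\in Z_j).\tag{4.7}$$
In particular, $Z_i\times Z_j$ contains at most one tied pair. A minimal solution that is not strict belongs to such a pair, by (4.4) and (4.6). Hence there are at most $N(N-1)$ of them.

*Step 3. Strict solutions.* We claim that $\bar x\in Z_i$ is strict if and only if
$$D(\bar x,z)>0\qquad\text{for all }z\in Z\setminus Z_i.\tag{4.8}$$
Necessity is clear. If (4.8) holds, then compactness and (4.6) give $c\in(0,1]$ with $D(\bar x,z)\ge c\,d(\bar x,z)$ on $Z$. For $y$ and $z$ as in (4.4),
$$D(\bar x,y)\ge D(\bar x,z)-D(y,z)\ge c\,d(\bar x,z)+d(y,z)\ge c\,d(\bar x,y).$$
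This proves the claim. Condition (4.8) persists under small uniform changes of $\Phi$, so (ii) follows.

Finally, let $x\in Z_i$ be minimal and let $j\ne i$. If $x$ is tied with a point of $Z_j$, then (4.7) gives $D(x',\cdot)>0$ on $Z_j$ for all $x'\in Z_i\setminus\{x\}$. Otherwise minimality gives $D(x,\cdot)>0$ on $Z_j$, and by compactness the same holds for all $x'$ near $x$. Thus every $x'\in Z_i\setminus\{x\}$ close enough to $x$ satisfies (4.8). Since $x$ is not isolated in $Z_i$, this proves (i). The last assertions follow from Lemma 2.2. □

**Remark 4.1.** For $d(x,y)=L\|x-y\|$, the bounds on $g$ show that it can be made arbitrarily small in any Hölder norm on $M$ of exponent less than one. By Example 3.3, this is impossible for exponent one.

Theorem 4.1, applied with $d=d_F$, shows that lower semicontinuity can be reached by arbitrarily small parameter-free perturbations, whatever the number of parameters. We next determine when it is generic. Let $C(M,Y)$ carry the supremum norm.

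**Theorem 4.2.** *Let $2\le m:=\dim Y<\infty$ and let $T\subseteq\mathbb R^k$ be compact. Suppose that $F$ is continuous and that $F(x,\cdot)$ is Lipschitz for each $x\in M$. Then the following hold for $F+g$, for all $g$ in a dense $G_\delta$ subset of $C(M,Y)$.*

(i) *If $k<m$, the family is LP well-posed everywhere.*

(ii) *If $k\le m$, the solutions at which $(\mathrm P(t))$ is pointwise LP well-posed are dense in $\operatorname{Min}(t)$ for every $t$, and $\operatorname{Min}(\cdot)$ is lower semicontinuous on $T$.*

*Proof.* We first construct arbitrarily small perturbations with an additional property. Put $d:=2d_F$ and fix a $\delta$-net $z_1,\dots,z_N$ of distinct points. Choose a basis $\xi_1,\dots,\xi_m$ of $Y^*$ in $\Xi$, and put $\pi(A):=(\underline\xi_1(A),\dots,\underline\xi_m(A))$.

For $b_1,\dots,b_N\in Y$, let $A_i(t):=F(z_i,t)+b_i$. For distinct indices consider the equations
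$$\pi(A_i(t))=\pi(A_j(t)),\tag{4.9}$$
$$D(A_i(t),A_l(t))=0.\tag{4.10}$$
For fixed $b_i$, equation (4.9) determines $b_j$ as a Lipschitz function of $t$. If $k<m$, the range of this function is a null set. By Fubini's theorem, for almost every $(b_1,\dots,b_N)$ none of the equations (4.9) has a solution in $T$.

Next write $b_l=b_l'+\beta e$, with $b_l'$ in a fixed complement of $\mathbb Re$. For fixed $b_i$ and $b_l'$, the two equations determine $(b_j,\beta)\in Y\times\mathbb R$ as a Lipschitz function of $t$. So if $k\le m$, then for almost every $(b_1,\dots,b_N)$ none of the systems (4.9)–(4.10) has a solution in $T$.

Choose such vectors, small enough that they are the values $b(z_i)$ of a map $b:M\to Y$ which is $1$-Lipschitz for $d_F$ and has norm at most $\delta$. Then $F(\cdot,t)+b\in\mathcal L_d$ for all $t$. Carry out the construction of Theorem 4.1 with this net, and call the resulting map $g_1$. For $x\in Z_i$,
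$$H\big(F(x,t)+b(x)+g_1(x),A_i(t)\big)\le2(1+5\|u\|)\,r_{N+1}.$$
We are free to take $r_{N+1}$ arbitrarily small. Since $T$ is compact, the excluded equations then remain unsolvable when $A_i,A_j,A_l$ are replaced by the perturbed values at arbitrary points of $Z_i,Z_j,Z_l$. Call $b+g_1$ a *special* perturbation. The construction applies equally to $F+g_0$ for every $g_0\in C(M,Y)$.

(i) For $r>0$, consider the set of $g$ for which some problem has two tied weak minimal solutions at distance at least $r$. It is closed, by compactness of $M$ and $T$. For a special perturbation there are no such ties, by (4.4), (4.6) and the exclusion of (4.9). So this set is nowhere dense. Taking $r=1/n$ and applying Lemma 2.2 proves (i).

(ii) For $r>0$, let $\mathcal N_r$ be the set of $g$ for which there are $t\in T$ and $x\in\operatorname{WMin}^g(t)$ such that

(a) $x$ is tied with some $y\in M$ with $\|y-x\|\ge r$;

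(b) for every $z\in M$, the set $L^g_t(z)$ contains a point at distance at least $r$ from $x$.

By compactness, $\mathcal N_r$ is closed.

Suppose that a special perturbation satisfies (a). Then $x\in Z_i$ and $y\in Z_j$ with $i\ne j$. Any $w\in L^g_t(x)$ is weak minimal, lies in $Z$, and satisfies $D^g_t(x,w)=D^g_t(y,w)=0$. The exclusion of (4.9)–(4.10) puts $w$ in $Z_i\cup Z_j$, and (4.6) gives $w\in\{x,y\}$. Hence $x$ is minimal. By Theorem 4.1(i), there is a strict solution $z$ with $\|z-x\|<r$, so (b) fails. Thus $\mathcal N_r$ is nowhere dense.

Now let $g\notin\bigcup_n\mathcal N_{1/n}$, and let $x\in\operatorname{Min}^g(t)$. For a minimal solution, (b) with $z=x$ implies (a). Hence (b) fails for every $r=1/n$. So some $L^g_t(z)$ lies within distance $1/n$ of $x$. It contains a minimal solution $x'$, and $L^g_t(x')\subseteq L^g_t(z)$.

It follows that, for each $\rho>0$, the set
$$\{x'\in\operatorname{cl}\operatorname{Min}^g(t):\operatorname{diam}L^g_t(x')<\rho\}$$
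is dense in $\operatorname{cl}\operatorname{Min}^g(t)$. It is relatively open, because $L^g_t$ has compact graph. By Baire's theorem the strict solutions are dense in $\operatorname{Min}^g(t)$, and Lemma 2.2 applies. □

Both bounds on $k$ are optimal.

**Theorem 4.3.** *Let $m\ge2$, $Y=\mathbb R^m$ with the maximum norm, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. Let $M=I\cup J$, where $I=[-2,-1]$ and $J=[0,1]$. For $t=(v,\tau)\in T:=[-3,3]^m\times[-1,1]$, let $F$ be continuous, with*
$$F(x,t)=\{0\}\ \text{ on }I,\qquad F(x,t)=\{v+\tau xe\}\ \text{ on }J.$$

(i) *For every $g\in C(M,Y)$ with $\|g\|<1$, the $m$-parameter subfamily of $F+g$ given by $\tau=0$ has a minimal solution that is not strict.*

(ii) *Every dense $G_\delta$ subset of $C(M,Y)$ contains arbitrarily small $g$ for which the minimal solution map of the $(m+1)$-parameter family $F+g$ is not lower semicontinuous.*

*Proof.* (i) Let $x$ and $y$ minimize the sum of the coordinates of $g$ on $I$ and on $J$, respectively. For $v=g(x)-g(y)$ they are tied. Both minimize the sum of the perturbed criteria on $M$, so both are minimal.

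(ii) Regard $f:=F(\cdot,t)+g$ as a vector function $(f_1,\dots,f_m)$, and write $\le$ for the coordinatewise order. Call $(g,t)$ *critical* if

(c1) $f_1$ attains its minimum over $M$ at points $x\in I$ and $y\in J$ with $f(x)=f(y)$;

(c2) for each $z\in I$ there is $w\in J$ with $f(w)\le f(z)$.

The critical pairs form a closed set containing $(0,0)$. The function $\Delta(g,t):=\operatorname{diam}f(\operatorname{argmin}_Mf_1)$ is upper semicontinuous.

*Claim.* Let $(g,t)$ be critical, with $t=(v,\tau)\in\operatorname{int}T$. Let $\mathcal D\subseteq C(M,Y)$ be dense and let $r>0$. Then there are critical pairs $(g',t')$ arbitrarily close to $(g,t)$ with $g'\in\mathcal D$ and $\Delta(g',t')<r$.

To prove the claim, put $a:=f(x)=f(y)$ and fix a small $\eta\in(0,r)$. Choose nondegenerate closed intervals $I'\subseteq I$ and $J',J''\subseteq J$ on which $\|f-a\|\le\eta$, with $\max J'<\min J''$. Let $\chi,\chi',\chi'':M\to[0,1]$ be continuous functions vanishing outside $I',J',J''$, respectively. Let each equal one at exactly one point, denoted by $x',y',y''$, respectively. Put
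$$a':=a-3\eta e,\qquad a'':=a'-\eta(0,1,\dots,1),$$
$$\tilde f:=\begin{cases}(1-\chi)f+\chi a'&\text{on }I,\\ (1-\chi'-\chi'')(f-\eta e)+\chi'a'+\chi''a''&\text{on }J.\end{cases}$$
The minimizers of $\tilde f_1$ are exactly $x',y',y''$. Moreover,
$$\tilde f\ge a'\ \text{ on }I',\qquad\tilde f=f\ \text{ on }I\setminus I',\qquad\tilde f\le f-\eta e\ \text{ on }J.\tag{4.11}$$

The map $\tilde g:=g+\tilde f-f$ is within $5\eta$ of $g$. Take $g^n\in\mathcal D$ with $g^n\to\tilde g$. The continuous function
$$\theta\mapsto\min_{z\in J''}\big(g^n_1(z)+\theta z\big)-\min_{z\in J'}\big(g^n_1(z)+\theta z\big)$$
increases at a rate of at least $\min J''-\max J'$, and its value at $\tau$ tends to zero. Hence it has a zero $\tau_n$, with $\tau_n\to\tau$.

Let $x_n$ minimize $g^n_1$ on $I$. Let $y_n$ and $w_n$ minimize $g^n_1(z)+\tau_nz$ on $J'$ and $J''$, respectively. These points converge to $x',y',y''$. Thus
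$$v_n:=g^n(x_n)-g^n(y_n)-\tau_ny_ne\to v.$$
Put $t_n:=(v_n,\tau_n)$ and $f^n:=F(\cdot,t_n)+g^n$. Then $f^n\to\tilde f$ uniformly, $f^n(x_n)=f^n(y_n)$ and $f^n_1(w_n)=f^n_1(x_n)$. Since $\tilde f_1\ge a_1-\eta$ on $J\setminus(J'\cup J'')$, these three points minimize $f^n_1$ on $M$ for large $n$. So (c1) holds.

As $f^n(w_n)\to a''$, (4.11) gives $f^n(w_n)\le f^n(z)$ for all $z\in I'$ when $n$ is large. For $z\in I\setminus I'$, the point $w$ supplied by (c2) for $f$ satisfies $\tilde f(w)\le\tilde f(z)-\eta e$. Hence (c2) also holds for large $n$. Finally,
$$\limsup_n\Delta(g^n,t_n)\le\|a'-a''\|=\eta<r.$$
This proves the claim.

Now let $\mathcal D_1,\mathcal D_2,\dots$ be dense open subsets of $C(M,Y)$. Start in an arbitrarily small neighbourhood of $(0,0)$. The claim gives nested closed balls in $C(M,Y)\times\operatorname{int}T$, with critical centres and radii tending to zero, such that $g\in\mathcal D_n$ and $\Delta<1/n$ throughout the $n$th ball. Their common point $(g,t)$ is critical, $g\in\bigcap_n\mathcal D_n$, and $\Delta(g,t)=0$.

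Let $x\in I$ be as in (c1). If $f(z)\le f(x)$, then $z$ minimizes $f_1$, so $f(z)=f(x)$. Hence $x$ is minimal at $t=(v,\tau)$. By (c2), no point of $I$ is minimal at $(v-\varepsilon e,\tau)$ for small $\varepsilon>0$. So lower semicontinuity fails at $t$. □

Examples 3.2 and 3.3 and Theorem 4.3 concern single-valued perturbations. We now show that, for Lipschitz data in a Euclidean space, adding a small polygon that depends affinely on $x$ makes the family LP well-posed everywhere. The feasible sets may move and may have isolated points. The proof uses the embedding argument of Sauer, Yorke and Casdagli [15] and Hunt and Kaloshin [9], and a set version of the augmented Tchebycheff scalarization [16].

**Theorem 4.4.** *Let $X=\mathbb R^q$, $\dim Y\ge2$, and let $T\subseteq\mathbb R^k$ be compact. Let $M$ be Lipschitz with compact values contained in $\mathcal B_X[R]$, where $R>0$, and let $F$ be Lipschitz on bounded sets. Fix $\delta>0$, an integer $N>2q+k$, and $0<\alpha<1-(2q+k)/N$. For $P=(p_1,\dots,p_N)\in(\mathbb R^q)^N$, define the sum of segments*
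$$G_P(x):=\sum_{j=1}^N\big(\delta+\langle p_j,x\rangle\big)\,[0,v_j],\qquad v_j:=\frac{j-1}{N}e-u.$$
*Then, for almost every $P$ with $\max_j\|p_j\|\le\delta/R$, the family with objective $F+G_P$ is LP well-posed everywhere. Moreover, for every $\bar t\in T$ and every $\bar x$ in a dense subset of $\operatorname{Min}(\bar t)$, there is $c>0$ such that*
$$S^e(\bar x,t,\varepsilon)\subseteq\bar x+\mathcal B_X\big[c(\varepsilon+\|t-\bar t\|)^\alpha\big],\qquad\operatorname{dist}(\bar x,\operatorname{Min}(t))\le c\|t-\bar t\|^\alpha$$
*for all $t\in T$ and $\varepsilon\in[0,1]$.*

*Proof.* For $i=1,\dots,N$, let $\xi_i\in\Xi$ be the convex combination of $\xi_+$ and $\xi_-$ with $\xi_i(u)=i/N$. Put $\pi:=(\underline\xi_1,\dots,\underline\xi_N)$. The matrix
$$\Lambda_{ij}:=\underline\xi_i([0,v_j])=\min\{0,(j-1-i)/N\}$$
is triangular with nonzero diagonal. The map $\pi$ is additive and positively homogeneous, and the coefficients in $G_P$ are nonnegative at feasible points. Regard $P$ as the matrix with rows $p_j$, and put $A:=\Lambda P$. For $x,y\in M(t)$,
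$$\psi_A(x,y,t):=\pi((F+G_P)(y,t))-\pi((F+G_P)(x,t))=\pi(F(y,t))-\pi(F(x,t))+A(y-x).$$
The matrices $A$ range over a bounded set, so the maps $\psi_A$ have a common Lipschitz constant.

Put $\gamma:=1/\alpha$. For $r=2^{-n}$, cover
$$\Omega_r:=\{(x,y,t):x,y\in M(t),\ \|x-y\|\ge r\}$$
by $O(r^{-\gamma(2q+k)})$ balls of radius $r^\gamma$ centred in $\Omega_r$. If $\|\psi_A\|\le r^\gamma$ somewhere on $\Omega_r$, then $\|\psi_A\|=O(r^\gamma)$ at one of the centres. For a given centre, this confines each row of $A$ to a slab of width $O(r^{\gamma-1})$. Hence the set of such $A$ has measure $O(r^{(\gamma-1)N-\gamma(2q+k)})$.

This exponent is positive. By the Borel–Cantelli lemma and the invertibility of $\Lambda$, for almost every $P$ we have $\|\psi_A\|>r^\gamma$ on $\Omega_r$ for all small dyadic $r$. So there is $c_1>0$ such that
$$\|\psi_A(x,y,t)\|\ge c_1\|x-y\|^\gamma\qquad(t\in T,\ x,y\in M(t)).\tag{4.12}$$
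Thus distinct feasible points are never tied, and Lemma 2.2 gives the first assertion.

From now on all notation refers to $F+G_P$. Let $x_0\in\operatorname{Min}(\bar t)$ and $\mu>0$. Let $\bar x$ minimize
$$y\mapsto D_{\bar t}(x_0,y)+\mu\sum_i\underline\xi_i\big((F+G_P)(y,\bar t)\big)$$
over $M(\bar t)$. Then $0\le D_{\bar t}(x_0,\bar x)=O(\mu)$. By pointwise LP well-posedness at $x_0$, we have $\bar x\to x_0$ as $\mu\downarrow0$.

For $y\in M(\bar t)$, put $h:=D_{\bar t}(\bar x,y)$, and let $w_1,\dots,w_N$ be the coordinates of $\psi_A(\bar x,y,\bar t)$. Lemma 2.1(i) gives $w_i\le h$, and (2.2) gives $h\ge-\mu\sum_iw_i$. Hence $h\ge0$ and $|w_i|\le(N+1/\mu)h$. By (4.12), there is $c_2>0$ with
$$D_{\bar t}(\bar x,y)\ge c_2\|y-\bar x\|^\gamma\qquad(y\in M(\bar t)).\tag{4.13}$$
In particular, $\bar x$ is minimal. So the points satisfying (4.13) are dense in $\operatorname{Min}(\bar t)$.

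Let $x\in S^e(\bar x,t,\varepsilon)$ and put $\rho:=\varepsilon+\|t-\bar t\|$. There is $y\in M(\bar t)$ with $\|x-y\|=O(\rho)$, and then $D_{\bar t}(\bar x,y)=O(\rho)$. Now (4.13) gives the first estimate.

For the second, take $y\in M(t)$ with $\|y-\bar x\|=O(\|t-\bar t\|)$, and a minimal solution $x\in L_t(y)$. Then $x\in S^e(\bar x,t,\varepsilon)$ with $\varepsilon=O(\|t-\bar t\|)$. The first estimate applies when $t$ is near $\bar t$. For the remaining $t$, boundedness of the feasible sets allows us to enlarge $c$. □

## 5. Conclusions

Under (A1) and (A2), with finitely many parameters and no isolated feasible points, a generic perturbation makes all problems of a family LP well-posed at once and makes the minimal solution map lower semicontinuous, provided $\dim Y\ge2$. The statement is false for $\dim Y=1$.

On a fixed compact feasible set without isolated points, a parameter-free perturbation always suffices for lower semicontinuity. For families that are Lipschitz in $k$ parameters, a generic one suffices when $k\le\dim Y<\infty$, and this bound is sharp for the Pareto cone. Single-valued perturbations cannot in general be small in the Lipschitz norm, whereas set-valued ones can be in the setting of Theorem 4.4. We have not determined for which moving feasible sets Theorem 4.1 remains valid.

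## References

[1] Bednarczuk, E. M. A note on lower semicontinuity of minimal points. *Nonlinear Anal.* **50** (2002), 285–297.

[2] Čoban, M. M.; Kenderov, P. S.; Revalski, J. P. Generic well-posedness of optimization problems in topological spaces. *Mathematika* **36** (1989), 301–324.

[3] Deville, R.; Procházka, A. A parametric variational principle and residuality. *J. Funct. Anal.* **256** (2009), 3568–3587.

[4] Gaumont, D.; Kamburova, D.; Revalski, J. P. Generic variational principles for supinf problems with constraints. arXiv:2609.28289 (2026).

[5] Georgiev, P. G. Parametric Borwein–Preiss variational principle and applications. *Proc. Amer. Math. Soc.* **133** (2005), 3211–3225.

[6] Han, Y. Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957 (2026).

[7] Han, Y.; Huang, N. J. Well-posedness and stability of solutions for set optimization problems. *Optimization* **66** (2017), 17–33.

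[8] Hernández, E.; Rodríguez-Marín, L. Nonconvex scalarization in set optimization with set-valued maps. *J. Math. Anal. Appl.* **325** (2007), 1–18.

[9] Hunt, B. R.; Kaloshin, V. Yu. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* **12** (1999), 1263–1275.

[10] Khan, A. A.; Tammer, C.; Zălinescu, C. *Set-Valued Optimization: An Introduction with Applications.* Springer, Berlin, 2015.

[11] Khoshkhabar-amiranloo, S. Stability of minimal solutions to parametric set optimization problems. *Appl. Anal.* **97** (2018), 2510–2522.

[12] Levin, M.; Rogers, J. T., Jr. A generalization of Kelley's theorem for C-spaces. *Proc. Amer. Math. Soc.* **128** (2000), 1537–1541.

[13] Peng, Z.-Y.; Zeng, Y.; Chuong, T. D.; Yun, S.; Yang, X. Solution stability and well-posedness for classes of parametric set optimization problems. *J. Optim. Theory Appl.* **208** (2026), Article 17.

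[14] Rocca, M. Genericity of well-posed vector optimization problems. arXiv:2106.00361 (2021).

[15] Sauer, T.; Yorke, J. A.; Casdagli, M. Embedology. *J. Stat. Phys.* **65** (1991), 579–616.

[16] Steuer, R. E.; Choo, E.-U. An interactive weighted Tchebycheff procedure for multiple objective programming. *Math. Programming* **26** (1983), 326–344.

[17] Tahu, B.; Dhingra, M.; Kumar, S.; Garg, P. K. Levitin–Polyak well-posedness for parametric set optimization problem. *Carpathian J. Math.* **39** (2023), no. 2, 511–527.

[18] Veselý, L. A parametric smooth variational principle and support properties of convex sets and functions. *J. Math. Anal. Appl.* **350** (2009), 550–561.

[19] Xiang, S. W.; Zhou, Y. H. On essential sets and essential components of efficient solutions for vector optimization problems. *J. Math. Anal. Appl.* **315** (2006), 317–326.

[20] Xu, Y. D.; Li, S. J. On the solution continuity of parametric set optimization problems. *Math. Methods Oper. Res.* **84** (2016), 223–237.

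[21] Yu, J. Essential weak efficient solution in multiobjective optimization problems. *J. Math. Anal. Appl.* **166** (1992), 230–235.
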